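# Demiclosedness and existence of optimal controls in reflexive spaces with strictly convex dual

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Existence proofs for nonlinear distributed parameter systems usually produce strongly convergent states, but only weakly convergent forcing terms. To pass to the limit one needs the governing operator to be demiclosed, that is, to have a strongly–weakly sequentially closed graph. Kato [14] proved this for m-accretive operators in spaces with uniformly convex dual. Avgerinos and Papageorgiou [1] worked in such spaces when they established existence and relaxation theorems for the system with memory

$$\dot x(t)\in Ax(t)+\int_0^tK(t-s)f(s,x(s),u(s))\,ds,$$

where $A$ is m-dissipative with compact resolvent. The same assumption serves the same purpose in recent work, such as Kryszewski–Maciejewski [15, Corollary 2.4].

Kato's argument needs only norm continuity of the duality map, so it also covers Fréchet differentiable norms. Among smooth spaces, this is the best general result known to us. Bothe [5] showed, by an example in $\mathbf R^4$, that some geometric assumption is needed for evolution inclusions. Strictly convex duals also appear in [5], in an existence theorem for compact semigroups (to our knowledge, with compact valued perturbations). Elsewhere the required closure property is imposed as a hypothesis, under the name "complete continuous type" (see Vrabie [16]).

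In this paper we ask how far the uniform convexity in [1] can be weakened. We prove that **in a reflexive space with strictly convex dual, every m-accretive operator is demiclosed**. No compactness is assumed, and the duality map may be discontinuous in norm. We deduce that a reflexive space has strictly convex dual if and only if all its m-dissipative operators are of complete continuous type. The existence theorems of [1], and its relaxation theorem for Lipschitz $f$, then extend to all separable reflexive spaces with strictly convex dual.

Three examples mark the limits of these results.

1. For state spaces $L^q(0,1;Z)$, with $1<q<\infty$ and $Z$ separable and reflexive, strict convexity of the dual is also necessary for the existence theorem.
2. Reflexivity cannot be dropped. Both demiclosedness and existence fail in a renorming of the sequence space $c$ whose dual is separable and strictly convex.
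3. "m-accretive" cannot be replaced by "maximal accretive" in any smooth reflexive space whose norm is not Fréchet differentiable. Kato's argument uses only maximality, so it cannot give our theorem.

## 2. Preliminaries

Let $X$ be a real Banach space, and write $\rightharpoonup$ for weak convergence. The space is *smooth* if each $z\ne0$ has exactly one functional $j(z)$ of norm one with $\langle z,j(z)\rangle=\|z\|$. This holds if $X^*$ is strictly convex, and for reflexive $X$ the two properties are equivalent. In a smooth space, for fixed $z\neq0$ and $h$,

$$\|z+\lambda h\|=\|z\|+\lambda\langle h,j(z)\rangle+o(\lambda).\tag{1}$$

Suppose that $X$ is smooth and reflexive and $\|z\|=1$. By weak compactness, every weak neighborhood of $j(z)$ contains $\{\chi\in B_{X^*}:\langle z,\chi\rangle\ge1-\delta\}$ for some $\delta>0$. In particular $j$ is norm-to-weak continuous. See [11] for these facts.

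We also use the Lindenstrauss–Troyanski–Phelps theorem [12, Chapter VII]. A bounded closed convex subset of a reflexive space is the closed convex hull of its denting points, that is, of the points lying in open slices of arbitrarily small diameter.

An operator $B\subseteq X\times X$ is *accretive* if $\|x-x'\|\le\|x-x'+\lambda(y-y')\|$ for all $(x,y),(x',y')\in B$ and $\lambda>0$. In a smooth space this means that $\langle y-y',j(x-x')\rangle\ge0$ whenever $x\ne x'$. It is *m-accretive* if in addition $I+B$ is onto. The resolvents $J_\lambda=(I+\lambda B)^{-1}$ are then nonexpansive maps on $X$. It is *demiclosed* if $(x_n,y_n)\in B$, $x_n\to x$ and $y_n\rightharpoonup y$ imply $(x,y)\in B$. An operator $A$ is *m-dissipative* if $-A$ is m-accretive.

Let $T=[0,b]$ and $L^p(X)=L^p(T,X)$. Given an m-dissipative $A$, a point $x_0\in\overline{D(A)}$ and $g\in L^1(X)$, let $Sg\in C(T,X)$ be the mild solution of $\dot x\in Ax+g$, $x(0)=x_0$. The following facts are standard (see [4], and [6, Proposition 2.1] for (S1)).

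**(S1)** The solution depends nonexpansively on $x_0$. If $w=Sg-S\hat g$, then $\|w(t)\|\le\int_0^t\|g-\hat g\|$. Moreover, for $s\le t$ and $\lambda>0$,
$$\|w(t)\|\le\|w(s)\|+\frac1\lambda\int_s^t\big(\|w+\lambda(g-\hat g)\|-\|w\|\big).$$

**(S2)** Strong solutions are mild. If $y_0\in Ax_0$ and $g\in W^{1,1}(T,X)$, then $Sg$ is Lipschitz with constant $\|y_0+g(0)\|+\|\dot g\|_1$. If also $X$ is reflexive, then $Sg$ is a strong solution.

We say that $A$ is of *complete continuous type* if, for every $x_0\in\overline{D(A)}$, the conditions $g_n\rightharpoonup g$ in $L^1(X)$ and $Sg_n\to x$ in $C(T,X)$ imply $x=Sg$.

## 3. Closure theorems

The first lemma finds a point near which certain values of $j$ are controlled in norm. Its category argument is of the kind used for generic continuity of multifunctions (Fort [13]).

**Lemma 3.1.** *Let $X$ be separable, reflexive and smooth. Let $D\subseteq X$ with $0\in\overline D$, let $P\subseteq X\setminus\{0\}$ be nonempty, and let $\varepsilon>0$. Put*
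$$\Gamma(u)=\{j(w-u):w\in D,\ w\ne u\}.$$
*Then there exist $u\in P$, points $w_1,\dots,w_N\in D\setminus\{u\}$, positive numbers $\alpha_1,\dots,\alpha_N$ with sum $1$, and $\delta>0$ such that, with*
$$\phi_0=j(-u),\qquad z_i=\frac{w_i-u}{\|w_i-u\|},\qquad\phi_i=j(z_i),$$
*the following hold:*

(a) $\|\phi_0-\sum_{i=1}^N\alpha_i\phi_i\|\le3\varepsilon$;

(b) *if $u'\in P$, $\|u'-u\|<\delta$, $\chi\in\Gamma(u')$ and $\langle z_i,\chi\rangle\ge1-\delta$, then $\|\chi-\phi_i\|\le\varepsilon$.*

*Proof.* The set $\Sigma=\overline P\setminus\{0\}$ is a Baire space. Let $\mathcal O$ be a countable base for the weak topology of $B_{X^*}$. Let $\mathcal Q$ be the family of closed balls of radius $\varepsilon/2$ centered on a countable dense subset of $X^*$. Since $j$ is norm-to-weak continuous, the sets

$$\{u\in\Sigma:\Gamma(u)\cap O\subseteq Q\},\qquad\{u\in\Sigma:j(-u)\in Q\}\qquad(O\in\mathcal O,\ Q\in\mathcal Q)$$

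are closed in $\Sigma$. Their boundaries are nowhere dense, so some $\bar u\in\Sigma$ lies in none of these boundaries. Thus $\bar u$ is interior to each of these sets that contains it.

Let $\Delta=\overline{\operatorname{conv}}\,\Gamma(\bar u)$. Since $0\in\overline D$, we have $j(-\bar u)\in\Delta$. Choose denting points $d_i$ of $\Delta$ and positive convex weights $\alpha_i$ with $\|j(-\bar u)-\sum\alpha_id_i\|\le\varepsilon$.

For each $i$ there are an open half-space $V_i$ and a ball $Q_i\in\mathcal Q$ with $d_i\in V_i\cap\Delta\subseteq Q_i$. The half-space must meet $\Gamma(\bar u)$. Hence there are $w_i\in D\setminus\{\bar u\}$ and $O_i\in\mathcal O$ with $j(w_i-\bar u)\in O_i\subseteq V_i$. Choose also $Q_0\in\mathcal Q$ containing $j(-\bar u)$.

For all $u$ in some open neighborhood of $\bar u$ in $\Sigma$ we now have

$$j(-u)\in Q_0,\qquad u\ne w_i,\qquad j(w_i-u)\in O_i,\qquad\Gamma(u)\cap O_i\subseteq Q_i.$$

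Take $u\in P$ in this neighborhood. Then $\phi_0,j(-\bar u)\in Q_0$ and $\phi_i,d_i\in Q_i$, which gives (a). For small $\delta$, the assumptions of (b) put $u'$ in the same neighborhood and $\chi$ in $O_i$. So $\chi\in Q_i$, which gives (b). ∎

**Theorem 3.1.** *If $X$ is reflexive and $X^*$ is strictly convex, then every m-accretive operator $B$ in $X$ is demiclosed.*

*Proof.* After a translation, assume that $(x_n,y_n)\in B$, $x_n\to0$, $y_n\rightharpoonup0$ and $\|y_n\|\le M$, where $M>0$. Suppose that $(0,0)\notin B$.

The smallest closed subspace $X_0$ that contains all $x_n,y_n$ and is invariant under $J_1$ is separable, and $B\cap(X_0\times X_0)$ is m-accretive in it. So we may assume that $X$ is separable.

Put $u_0=J_10$. Then $u_0\ne0$ and $-u_0\in Bu_0$. With $\gamma=\|u_0\|/2$, the set

$$P=\{u\ne0:\ \langle v,j(-u)\rangle>\gamma\text{ for some }v\in Bu\}$$

contains $u_0$. Apply Lemma 3.1 with $D=D(B)$ and $\varepsilon=\gamma/(12M)$. For the resulting $u$, fix $v\in Bu$ with $\langle v,\phi_0\rangle>\gamma$. Put $\ell=M/\delta$.

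*Step 1: magnifying the resolvent at $u$.* Define

$$G_\lambda(h)=\lambda^{-1}\big(J_\lambda(u+\lambda v+\lambda h)-u\big).$$

This map is nonexpansive, $G_\lambda(0)=0$, and

$$\big(u+\lambda G_\lambda(h),\ v+h-G_\lambda(h)\big)\in B.\tag{2}$$

Since $J_\lambda$ is nonexpansive, every $(w,w')\in B$ satisfies

$$\|w-u-\lambda G_\lambda(h)\|\le\|w-u-\lambda(h+v-w')\|.\tag{3}$$

A sequence of nonexpansive maps of $X$ that is bounded at $0$ has a subsequence converging weakly at every point. By a diagonal choice in $n$, we may therefore assume that

$$G_\lambda(h+y_n)\rightharpoonup H_\lambda(h)\qquad(h\in X,\ \lambda=1,\tfrac12,\tfrac13,\dots).$$

The maps $H_\lambda$ are nonexpansive and $\|H_\lambda(h)-G_\lambda(h)\|\le M$. From now on $\lambda$ runs through a subsequence along which $G_\lambda(h)\rightharpoonup G(h)$ and $H_\lambda(h)\rightharpoonup H(h)$ for every $h$. Then

$$\|G(h)\|\le\|h\|,\qquad\|H(h)-G(h)\|\le M.\tag{4}$$

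In (3) take $(w,w')=(x_n,y_n)$, replace $h$ by $h+y_n$, and let $n\to\infty$. This gives

$$\|u\|-\lambda\langle H_\lambda(h),\phi_0\rangle\le\|-u-\lambda H_\lambda(h)\|\le\|-u-\lambda(h+v)\|.$$

By (1),

$$\langle H(h)-h,\phi_0\rangle\ge\langle v,\phi_0\rangle\qquad(h\in X).\tag{5}$$

In the same way, (3) with $w=w_i$ and a fixed $w_i'\in Bw_i$ gives $\langle G(h)-h,\phi_i\rangle\ge\langle v-w_i',\phi_i\rangle$. Together with (4) and (5), this yields a constant $C>0$ such that

$$\langle G(h)-h,\phi_i\rangle\ge-C\qquad(h\in X,\ 0\le i\le N).\tag{6}$$

*Step 2: a large set on which these quantities are also bounded above.* Choose $\tau\in(0,1)$ with $\tau(1+C)<\langle v,\phi_0\rangle-\gamma$, and put

$$\psi=\phi_0+\tau\sum_{i=1}^N\alpha_i\phi_i\ne0,\qquad\Omega=\{h:\langle G(h)-h,\psi\rangle\le\tau\}.$$

By reflexivity there is a unit vector $z$ with $j(z)=\psi/\|\psi\|$. For each $h$, (4) and (1) give

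$$\langle G(sz+h)-(sz+h),\psi\rangle\le\|\psi\|\,\|sz+h\|-\langle sz+h,\psi\rangle\longrightarrow0\quad(s\to\infty).$$

Hence $\Omega$ contains a translate of every finite subset of $X$.

For $h\in\Omega$, inequality (6) gives $\langle G(h)-h,\phi_0\rangle\le\tau(1+C)$. With (5) we obtain

$$\langle H(h)-G(h),\phi_0\rangle\ge\langle v+h-G(h),\phi_0\rangle>\gamma\qquad(h\in\Omega).\tag{7}$$

Likewise $\tau\alpha_i\langle G(h)-h,\phi_i\rangle\le1+2C$ on $\Omega$ for $i\geq1$. By (4) and (6), the functions

$$\beta_i(h)=\langle H(h)-h,\phi_i\rangle\qquad(1\le i\le N)$$

therefore satisfy $|\beta_i|\le C_1$ on $\Omega$, for some constant $C_1$.

*Step 3: averaging over a grid.* Fix an integer $\nu>8C_1/\gamma$. Choose $h_0$ so that all the points

$$h_\kappa=h_0+\ell\sum_{i=1}^N\kappa_iz_i,\qquad\kappa\in\{0,\dots,\nu\}^N,$$

lie in $\Omega$. Since $\langle z_i,\phi_i\rangle=1$,

$$\langle H(h_\kappa+\ell z_i)-G(h_\kappa),\phi_i\rangle-\ell=\langle H(h_\kappa)-G(h_\kappa),\phi_i\rangle+\beta_i(h_\kappa+\ell z_i)-\beta_i(h_\kappa).$$

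Multiply by $\alpha_i$, sum over $i$, and average over $\kappa\in\{0,\dots,\nu-1\}^N$. By (4), (7) and Lemma 3.1(a), the first term on the right contributes more than $\gamma-3M\varepsilon=3\gamma/4$. The differences of $\beta_i$ telescope in $\kappa_i$, and contribute at most $2C_1/\nu<\gamma/4$ in absolute value. Consequently there are $h\in\Omega$ and $i\ge1$, which we now fix, such that

$$\langle H(h+\ell z_i)-G(h),\phi_i\rangle>\ell+\gamma/2.\tag{8}$$

*Step 4: returning to a positive $\lambda$.* Let $(u_\lambda,v_\lambda)$ be the pair in (2). Then $u_\lambda\to u$ and $u_\lambda+\lambda v_\lambda=u+\lambda(v+h)$. Using $\|u_\lambda\|\ge\langle-u_\lambda,\phi_0\rangle$ and (1), we get

$$\lambda\langle v_\lambda,j(-u_\lambda)\rangle\ge\|u_\lambda\|-\|u+\lambda(v+h)\|\ge\lambda\langle v+h-G_\lambda(h),\phi_0\rangle-o(\lambda).$$

By (7), $u_\lambda\in P$ for small $\lambda$. Fix such a $\lambda$, so small that $\|u_\lambda-u\|<\delta$ and (8) holds with $H_\lambda,G_\lambda$ in place of $H,G$.

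For all large $n$, the vector

$$\xi_n=G_\lambda(h+\ell z_i+y_n)-G_\lambda(h)$$

then has norm greater than $\ell+\gamma/2$. By (2), $\chi_n=j(\xi_n)$ belongs to $\Gamma(u_\lambda)$, and accretivity gives

$$\ell+\gamma/2<\|\xi_n\|\le\ell\langle z_i,\chi_n\rangle+\langle y_n,\chi_n\rangle.$$

It follows that

$$\langle y_n,\chi_n\rangle>\gamma/2\qquad\text{and}\qquad\langle z_i,\chi_n\rangle>1-M/\ell=1-\delta.$$

By Lemma 3.1(b), the second inequality implies $\|\chi_n-\phi_i\|\le\varepsilon$. Since $y_n\rightharpoonup0$, we get $\limsup\langle y_n,\chi_n\rangle\le M\varepsilon=\gamma/12$. This contradicts the first inequality. ∎

We next apply Theorem 3.1 in a space of functions of time. That space is built by the interpolation method of Davis–Figiel–Johnson–Pełczyński [10].

**Theorem 3.2.** *If $X$ is reflexive, then every m-dissipative operator in $X$ is of complete continuous type if and only if $X^*$ is strictly convex.*

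*Proof.* Necessity is shown in Example 1 of Section 5. For sufficiency, let $g_n\rightharpoonup g$ in $L^1(X)$ and $Sg_n\to x$ in $C(T,X)$.

The sequence $(g_n)$ is uniformly integrable [12, IV.2]. By truncation, for each $k\ge1$ there is $r_k\ge1$ such that every $g_n$ is a sum $p+q$ with $\|p\|_1\le4^{-k}$ and $\|q\|_2\le r_k$. Put

$$|h|_k^2=\inf\{4^k\|p\|_1^2+4^{-k}r_k^{-2}\|q\|_2^2:h=p+q\}.$$

This defines an equivalent norm on $L^1(X)$. Its dual norm on $L^\infty(X^*)$ is $(4^{-k}\|\cdot\|_\infty^2+4^kr_k^2\|\cdot\|_2^2)^{1/2}$, which is strictly convex because $L^2(X^*)$ is.

Let $E$ consist of the functions $h$ with $\|h\|_E^2=\sum_k|h|_k^2<\infty$. It is the closed diagonal subspace of an $\ell^2$-sum with strictly convex dual, so it is smooth. The sequence $(g_n)$ is bounded in $E$, and $L^2(X)$ embeds continuously in $E$.

A bounded sequence in an $\ell^2$-sum converges weakly if all its coordinates do. Thus a bounded sequence in $E$ that converges weakly in $L^1(X)$ converges weakly in $E$. In particular $g_n\rightharpoonup g$ in $E$. The unit ball of $E$ is bounded in $L^1(X)$ and uniformly integrable, so it is relatively weakly compact there by Dunford's theorem [12, IV.2]. By the same observation and the Eberlein–Šmulian theorem, $E$ is reflexive.

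We claim that $\mathcal B=\{(Sh,h):h\in E\}$ is m-accretive in $E$. Let $w=Sh-S\hat h$ and $y=w+\lambda(h-\hat h)$. By (S1) and Gronwall's lemma,

$$\|w(\cdot)\|\le\rho*\|y(\cdot)\|,\qquad\rho(t)=\lambda^{-1}e^{-t/\lambda}.$$

If $y=p+q$, we can split $w$ pointwise into two parts with norms at most $\rho*\|p(\cdot)\|$ and $\rho*\|q(\cdot)\|$. Young's inequality then gives $|w|_k\le|y|_k$ for every $k$, so $\mathcal B$ is accretive. For $h\in E$, (S1) shows that a power of the map $w\mapsto S(h-w)$ is a contraction of $C(T,X)$. Its fixed point solves $w+\mathcal Bw\ni h$, which proves the claim.

Theorem 3.1 now gives $(x,g)\in\mathcal B$, that is, $x=Sg$. ∎

## 4. Existence of optimal controls and relaxation

With Theorem 3.2 available, the direct method used in [1] goes through. Let $W$ be a nonempty weakly compact convex subset of a separable reflexive space $Y$. We give $W$ its weak topology, which is compact and metrizable. The problem is

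$$\left\{\begin{aligned}&\int_0^bL(t,x(t),u(t))\,dt\to\inf=m,\\&\dot x(t)\in Ax(t)+\int_0^tK(t-s)f(s,x(s),u(s))\,ds,\\&x(0)=x_0,\quad u(t)\in U(t,x(t))\text{ a.e.},\quad u\text{ measurable},\end{aligned}\right.\tag{$*$}$$

with solutions in the mild sense. In the relaxed problem $(*)_r$, the control is a measurable family $\mu(t)$ of probability measures on $W$, carried by $U(t,x(t))$ for almost every $t$. Both $f$ and $L$ are integrated against $\mu(t)$, and the value is denoted by $m_r$.

In the following hypotheses, $a\in L^1_+(T)$.

**H(X):** $X$ is separable and reflexive, and $X^*$ is strictly convex.

**H(A):** $A$ is m-dissipative, $(I-A)^{-1}$ is compact, and $x_0\in\overline{D(A)}$.

**H(K):** $K\in C^1(T,\mathcal L(X))$.

**H(f):** $f:T\times X\times W\to X$ is measurable in $t$ and continuous in $(x,u)$ into the weak topology of $X$, and $\|f(t,x,u)\|\le a(t)(1+\|x\|)$.

**H(U):** The graph of $U:T\times X\to2^W$ is measurable, and the graph of each $U(t,\cdot)$ is closed.

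**H(L):** $L:T\times X\times W\to\mathbf R\cup\{+\infty\}$ is jointly measurable and lower semicontinuous in $(x,u)$, and $L(t,x,u)\ge-a(t)(1+\|x\|)$.

We use three facts about the weak topology of transition probabilities (Balder [2], [3]).

**(Y1)** Every sequence of measurable families of probability measures on $W$ has a convergent subsequence.

**(Y2)** If $x_n\to x$ in $C(T,X)$, $\mu_n\to\mu$, and $L$ satisfies H(L), then the relaxed cost of $(x,\mu)$ is at most the lower limit of the costs of $(x_n,\mu_n)$.

**(Y3)** If $U$ satisfies H(U), has nonempty values and depends only on $t$, then each relaxed control is the limit of a sequence of ordinary controls $\delta_{u_n}$.

**Lemma 4.1.** *If H(X), H(A), H(K) and H(f) hold, then every sequence $(x_n,\mu_n)$ of solutions of the relaxed state equation has a subsequence converging to a solution $(x,\mu)$, with $x_n\to x$ in $C(T,X)$.*

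*Proof.* Put $h_n(t)=\int_Wf(t,x_n(t),z)\,\mu_n(t)(dz)$ and $g_n=K*h_n$. By (S1),

$$\|x_n(t)\|\le\|S0\|_\infty+b\|K\|_\infty\int_0^ta(s)(1+\|x_n(s)\|)\,ds.$$

Hence $(x_n)$ is uniformly bounded. Also $g_n(0)=0$, and $\dot g_n=K(0)h_n+K'*h_n$ is bounded in $L^1(X)$.

Suppose first that $x_0\in D(A)$. By (S2) the $x_n$ are uniformly Lipschitz and

$$x_n(t)=(I-A)^{-1}\big(x_n(t)+g_n(t)-\dot x_n(t)\big)\quad\text{a.e.}$$

So their values lie in a fixed compact set, and $(x_n)$ is relatively compact in $C(T,X)$. For general $x_0$, apply this argument with the same $g_n$ and nearby initial points in $D(A)$. Then (S1) shows that $(x_n)$ is totally bounded.

By (Y1) we may now assume that $x_n\to x$ and $\mu_n\to\mu$. Apply (Y2) to the integrands $\pm\langle f(t,x,z),\xi(t)\rangle$ with $\xi\in L^\infty(X^*)$. This shows that $h_n\rightharpoonup h$ in $L^1(X)$, where $h$ is formed from $(x,\mu)$. Therefore $g_n\rightharpoonup K*h$, and Theorem 3.2 gives $x=S(K*h)$. ∎

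**Theorem 4.1.** *If H(X), H(A), H(K), H(f), H(U) and H(L) hold and $m_r<\infty$, then $(*)_r$ has a solution. If in addition $f$ is affine in $u$, $L$ is convex in $u$, and $U$ has convex values, then $(*)$ has a solution and $m=m_r$.*

*Proof.* Redefine $L$ to be $+\infty$ off the graph of $U$, which preserves H(L). Lemma 4.1 and (Y2), applied to a minimizing sequence, give an optimal pair $(x,\mu)$. Under the additional assumptions, the barycenter $u(t)$ of $\mu(t)$ lies in $U(t,x(t))$ and produces the same forcing term. By Jensen's inequality its cost is at most $m_r$, and $m_r\le m$ always holds. ∎

**Theorem 4.2.** *Assume H(X), H(A), H(K), H(f) and H(U). Suppose that $U$ has nonempty values and depends only on $t$, and that $\|f(t,x,u)-f(t,x',u)\|\le a(t)\|x-x'\|$ for $u\in U(t)$. Then the relaxed trajectories form a compact subset of $C(T,X)$, equal to the closure of the set of ordinary trajectories. If both $L$ and $-L$ satisfy H(L), then $m=m_r$.*

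*Proof.* Compactness follows from Lemma 4.1. The control constraint passes to the limit by (Y2), applied to the integrand equal to $0$ on $U(t)$ and $+\infty$ elsewhere.

By (S1) and the contraction principle, each admissible control has exactly one trajectory. Given a relaxed pair $(x,\mu)$, take $\delta_{u_n}\to\mu$ by (Y3). Lemma 4.1 and uniqueness show that the corresponding trajectories converge to $x$. Applying (Y2) to $\pm L$ gives convergence of the costs. ∎

## 5. Examples

We begin with two lemmas used in the constructions.

**Lemma 5.1.** *Let $B$ be m-accretive in a separable Banach space $X$, and suppose that all its resolvents equal one compact, positively homogeneous map $R$. Let $Y$ be separable and reflexive, and let $F\in\mathcal L(Y,X)$. If $u_n\rightharpoonup0$ in $Y$ and $RFu_n\to\bar x\ne0$, then there are data satisfying all assumptions of Theorem 4.1 other than H(X), including the convexity assumptions, for which neither $(*)$ nor $(*)_r$ has a solution.*

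*Proof.* Take $A=-B$, $x_0=0$, $K=I$ and $f(t,x,u)=Fu$. Let $U=W$ be a closed ball containing every $u_n$. With $(y_k^*)$ dense in $B_{Y^*}$, put

$$L(t,x,u)=\big\|x-\tfrac12t^2\bar x\big\|+\sum_k2^{-k}|\langle u,y_k^*\rangle|.$$

Since $J_\lambda(s\eta)=sR\eta$ for all $s,\lambda>0$, every positive multiple of $\eta-R\eta$ lies in $B(sR\eta)$. Hence the constant control $u_n$, whose forcing term is $tFu_n$, has the trajectory $\frac12t^2RFu_n$. Its cost tends to zero, so $m=m_r=0$.

A relaxed pair of cost zero would have $\mu(t)=\delta_0$ almost everywhere, and hence $x=0$. But that pair has cost $b^3\|\bar x\|/6>0$. ∎

**Lemma 5.2.** *Let $X$ be reflexive, and let $(\phi_n)\subseteq B_{X^*}$ have no norm convergent subsequence. Then, along a subsequence, there are $\eta_n\rightharpoonup0$ with $\langle\eta_n,\phi_n\rangle\ge3$.*

*Proof.* We may assume that $\phi_n\rightharpoonup\phi$, and choose unit vectors $w_n\rightharpoonup w$ with $\inf_n\langle w_n,\phi_n-\phi\rangle>0$. Then $\liminf\langle w_n-w,\phi_n\rangle>0$, so a fixed multiple of $w_n-w$ works for large $n$. ∎

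**EXAMPLE 1.** *A corner of the unit ball.*

A corner of the norm is also what drives Bothe's example [5]. Let $X$ be reflexive with $X^*$ not strictly convex. Then for some unit vector $e$, the face

$$\Phi=\{\phi\in B_{X^*}:\langle e,\phi\rangle=1\}$$

has more than one point. Put $p(y)=\max_{\phi\in\Phi}\langle y,\phi\rangle$, so that $p(y+se)=p(y)+s$. Define

$$D(B)=\mathbf Re,\qquad B(se)=\{y:p(y)=0\}.$$

If $s>s'$ and $p(y)=p(y')=0$, then $p(y-y')\ge0$, and so

$$\|(s-s')e+\lambda(y-y')\|\ge s-s'+\lambda p(y-y')\ge s-s'.$$

Thus $B$ is accretive. It is m-accretive, with all resolvents equal to $Ry=p(y)e$. For $A=-B$ and $x_0=0$ we have $(Sg)(t)=\big(\int_0^tp(g(s))\,ds\big)e$.

Choose $y$ with $p(y)+p(-y)>0$, and let $r_n$ be the Rademacher functions on $T$. Then $r_ny\rightharpoonup0$ in $L^1(X)$, while $S(r_ny)$ converges uniformly to $\frac t2(p(y)+p(-y))e\ne S0$. This completes the proof of Theorem 3.2.

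Now suppose that $X$ is separable and $\Phi$ is not norm compact. Lemma 5.2 gives $\eta_n\rightharpoonup0$ with $p(\eta_n)\ge3$, so a subsequence of $(R\eta_n)$ has a nonzero limit. By Lemma 5.1 with $Y=X$ and $F=I$, the conclusions of Theorem 4.1 fail in $X$.

**Theorem 5.1.** *Let $Z$ be separable and reflexive, let $1<q<\infty$, and let $X=L^q(0,1;Z)$. The conclusions of Theorem 4.1 hold for all data satisfying its hypotheses other than H(X) if and only if $X^*$ is strictly convex.*

*Proof.* Sufficiency is Theorem 4.1. If $X^*$ is not strictly convex, then neither is $Z^*$. So some unit vector $e\in Z$ has distinct norming functionals $\phi,\phi'$. With $r_n$ the Rademacher functions on $(0,1)$, the functions $\frac12(\phi+\phi')+\frac12r_n(\phi-\phi')$ all norm the constant function $e\in X$. They have no norm convergent subsequence, so the preceding construction applies. ∎

**EXAMPLE 2.** *A strictly convex dual without reflexivity.*

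**Theorem 5.2.** *The space $c$ of convergent sequences has an equivalent norm with strictly convex dual for which some m-accretive operator with compact resolvent is not demiclosed. Both existence assertions of Theorem 4.1 fail in this space.*

*Proof.* Write $x_\infty=\lim x_n$ and identify $c^*$ with $\ell^1(\mathbf N\cup\{\infty\})$. With $\epsilon_n=2^{-n}$, put

$$|\mu|^2=\|\mu\|_1^2+\sum_{n<\infty}\epsilon_n\mu_n^2.$$

This equivalent norm is weak* lower semicontinuous, so it is dual to an equivalent norm on $c$. It is strictly convex. Indeed, on a segment where $|\mu|^2$ is constant, the second term forces every finite coordinate to be constant, and the first term then forces $\mu_\infty$ to be constant.

Let $w\ne0$, $\mu=\|w\|j(w)$ and $\theta=\|\mu\|_1$. Since $\mu$ maximizes $\langle w,\cdot\rangle-\frac12|\cdot|^2$, varying one coordinate at a time gives

$$w_n\in\theta\operatorname{Sign}\mu_n+\epsilon_n\mu_n,\qquad w_\infty\in\theta\operatorname{Sign}\mu_\infty,$$

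where $\operatorname{Sign}0=[-1,1]$. Two consequences follow.

(i) If $\mu_n<0$ for some $n<\infty$, then $w_n<-\theta\le w_\infty$.

(ii) If $\mu_\infty<0$, then $w_\infty=-\theta$ and $|\mu_n|<\theta$, so $w_n>(1+\epsilon_n)w_\infty$ for every $n<\infty$.

Define

$$C=\{x\in c:x_\infty\le x_n\le(1+\epsilon_n)x_\infty\text{ for all }n\},$$

$$r(y)=\sup_n\frac{y_n^+}{1+\epsilon_n},\qquad(Ry)_n=\max\{y_n,r(y)\}.$$

Since $r(y)\ge y_\infty^+$, we have $(Ry)_\infty=r(y)$ and $Ry\in C$. The map $R$ is positively homogeneous. It is compact because bounded subsets of $C$ are relatively compact.

We next verify the inequality that characterizes sunny nonexpansive retractions (compare Bruck [7]):

$$\langle y-Ry,j(x-Ry)\rangle\le0\qquad(x\in C,\ x\ne Ry).\tag{9}$$

Put $d=Ry-y\ge0$ and $w=x-Ry$, and let $\mu$ be as above.

If $d_n>0$ with $n<\infty$, then $(Ry)_n=r(y)$. So $w_n\ge w_\infty$, and $\mu_n\ge0$ by (i).

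If $d_\infty>0$, then either $r(y)=0$, or $r(y)>y_\infty^+$ and the supremum defining $r(y)$ is attained. In both cases $(Ry)_n=(1+\epsilon_n)r(y)$ for some $n$. So $w_n\le(1+\epsilon_n)w_\infty$, and $\mu_\infty\ge0$ by (ii).

Hence $\langle d,\mu\rangle\ge0$, which is (9).

For $x\in C$ define the cone

$$Bx=\{y:\langle y,j(x'-x)\rangle\le0\text{ for all }x'\in C\setminus\{x\}\}.$$

Adding the defining inequalities at two points shows that $B$ is accretive. By (9) it is m-accretive, with every resolvent equal to $R$.

The unit vectors $e_n$ converge weakly to zero. Since $r(e_n)=(1+\epsilon_n)^{-1}$, the points $Re_n$ converge in norm to $\mathbf 1=(1,1,\dots)$. Thus the pairs $(Re_n,e_n-Re_n)\in B$ have strong–weak limit $(\mathbf 1,-\mathbf 1)$. This pair is not in $B$, because $R0=0$. Finally, Lemma 5.1 applies with $Y=\ell^2$, $u_n=e_n$, and $F$ the inclusion into $c$. ∎

**EXAMPLE 3.** *Maximality does not replace the range condition.*

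It is known that maximal accretive operators need not be m-accretive (Calvert [8], Crandall–Liggett [9]). The next result shows that the two classes require different geometry for demiclosedness.

**Theorem 5.3.** *If $X$ is smooth and reflexive, then every maximal accretive operator in $X$ is demiclosed if and only if the norm is Fréchet differentiable away from zero.*

*Proof.* If the norm is Fréchet differentiable, then $j$ is norm continuous. The accretivity inequality passes to strong–weak limits, and maximality finishes the proof. This is Kato's argument.

Otherwise, Šmulian's criterion [11, Theorem I.1.4] gives a unit vector $e$ and a sequence $\phi_n\in B_{X^*}$ with $\langle e,\phi_n\rangle\to1$ and no norm convergent subsequence. Take $\eta_n$ from Lemma 5.2 and put

$$t_n=1-\langle e,\phi_n\rangle+\tfrac1n,\qquad x_n=e+t_n\eta_n,\qquad y_n=\eta_n-e.$$

Then $1+2t_n\le\|x_n\|\le1+t_n\langle\eta_n,j(x_n)\rangle$, so $\langle y_n,j(x_n)\rangle\ge1$.

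Fix $n$ and let $k\to\infty$. Then $j(x_n-x_k)\rightharpoonup j(\eta_n)$. Monotonicity of $j$ at the points $x_n-x_k$ and $t_n\eta_n$ gives

$$\langle\eta_k,j(x_n-x_k)\rangle\le\langle\eta_k,j(\eta_n)\rangle\to0.$$

Hence $\liminf_k\langle y_n-y_k,j(x_n-x_k)\rangle\ge\|\eta_n\|>0$.

Along a subsequence, the pairs $(x_n,y_n)$ together with $(0,0)$ therefore form an accretive set. No accretive extension contains the strong–weak limit $(e,-e)$, since $\langle-e,j(e)\rangle=-1$. So no maximal accretive extension is demiclosed. ∎

REMARKS. (1) Smooth norms that are not Fréchet differentiable exist already on $\ell^2$. Take the norm whose dual is given by

$$|\mu|^2=\max\Big\{\mu_0^2,\sum_{n\ge1}\mu_n^2\Big\}+\sum_{n\ge0}2^{-n}\mu_n^2.$$

This dual norm is strictly convex. But $e_0+e_n\rightharpoonup e_0$ and $|e_0+e_n|\to|e_0|$ without norm convergence, so Šmulian's criterion fails.

(2) For the problem with memory, strict convexity of $X^*$ is not necessary in every individual space. In finite dimensions the functions $g_n$ of Lemma 4.1 converge uniformly, so any norm will do. Example 1 shows that, among separable reflexive spaces, norm compactness of all the faces $\Phi$ is necessary for Theorem 4.1. We do not know whether it is sufficient.
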